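# A Short Proof that Unions of $k$-Bounded Regular Pattern Languages Lie in $\mathcal{LJ}^+_{k+1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano and García showed that finite unions of regular pattern languages whose constant segments have length at most $k$ belong to the class $\mathcal{LJ}^+_{k+1}$ of languages of dot-depth $1/2$. They deduced that these unions can be inferred efficiently from positive data when $k$ is known. We prove the inclusion directly from the definitions, by marking the positions of a word that are occupied by the constants of the pattern. The proof uses no automata, transducers, pumping or well-quasi-orders. We also give a self-contained proof of the inference result, in which each hypothesis is computed in time polynomial in $k$, the size of the alphabet and the size of the sample.

## 1 Introduction

The inference of pattern languages from positive data goes back to Angluin [1]. A pattern is a string of constants and variables, and it is called regular if no variable is repeated. Arbitrary finite unions of regular pattern languages cannot be identified from positive data. Shinohara and Arimura [2] proved, by means of Higman's theorem, that identification becomes possible once the length of the constant segments is bounded by a fixed $k$.

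Cano and García [3] made this result efficient. Their main theorem [3, Theorem 3] is the inclusion
$$\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+ .$$
The class on the left consists of the unions just described. The class on the right comes from the description of dot-depth $1/2$ by Pin and Weil [4]. Its languages are specified by prefixes and suffixes of length $k$, and by segments of length $k+1$ that must appear in a given order. There are two things to prove. The segments in such a specification may overlap, whereas the constant segments of a pattern must be kept *disjoint*. Moreover, *finitely many* specifications must suffice.

The proof in [3], the only one we know for this statement, starts from a deterministic automaton for the pattern and a transducer that lists the segments of a word. It introduces a product of the two machines, proves that the product is correct, and reads the specifications off its acyclic paths. One could instead order words by their sequences of overlapping segments, in the tradition of Stern [5] and of Glaßer and Schmitz [6]. That route requires a proof that the pattern language is upward closed, followed by Higman's theorem for finiteness.

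Here a single choice settles both points: *keep one segment for each constant symbol of the pattern*. The number of segments is then bounded in advance, which gives finiteness. A block of $d$ constants receives $d$ distinct positions, which leaves room for the whole block and gives disjointness. The general scheme of marking boundedly many witness positions is known from existential first-order logic; see Kufleitner and Lauser [7, Lemma 5]. Our contribution is to use the marks to exclude overlaps as well, so that none of the constructions above is needed.

The inclusion is Theorem 1 in Section 4. Its proof depends only on the definitions in Section 2. Section 3 is needed only for the application to inference. There we build an automaton for the hypothesis of [3] in time $O((k^2+|\Sigma|)N)$ from a sample of size $N$ over $\Sigma$. The bound given in [3] is $N|\Sigma|^{k+1}$.

## 2 Preliminaries

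We fix a finite alphabet $\Sigma$ with at least two letters and an integer $k\ge1$. (For $k=0$ the only pattern languages concerned are $\{\epsilon\}$ and $\Sigma^*$.) The prefix and the suffix of length $j$ of a word $w$ are written $Pr_j(w)$ and $Suf_j(w)$. For finite sequences $G$ and $H$, the notation $G\mid H$ means that $G$ is a subsequence of $H$, not necessarily a contiguous one. A nondeterministic finite automaton (NFA) may have several initial states.

An algorithm *identifies* a class *in the limit from positive data* [8] if, whenever it is given longer and longer initial parts of an enumeration of a language $L$ in the class, all but finitely many of its outputs describe $L$. The size of a finite sample $S$ is $N=\sum_{w\in S}(|w|+1)$.

### 2.1 Languages of Dot-Depth 1/2

Let $w=a_1\cdots a_\ell$ with $a_i\in\Sigma$. The *window* of $w$ at position $i$ is
$$w\langle i\rangle=a_{\max(1,\,i-k)}\cdots a_i .$$
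It has length $k+1$ exactly when $i>k$. Let $W(w)=(w\langle k+1\rangle,\dots,w\langle \ell\rangle)$ be the sequence of these full windows.

For $r,s\in\Sigma^k$ and a finite, possibly empty, sequence $G$ of words of $\Sigma^{k+1}$, put
$$B(r,G,s)=\{v\in r\Sigma^*\cap\Sigma^*s \;:\; G\mid W(v)\}.$$
We call this a *basic language*, and its *degree* is the number of terms of $G$. In [3] it is written $r\Sigma^*\cap L(G)\cap\Sigma^*s$. The class $\mathcal{LJ}^+_{k+1}$ consists of the finite unions of basic languages and of singletons $\{u\}$ with $|u|\le k$.

The bound $|u|\le k$ is the one used in [3, Section 4]. The statement of [3, Theorem 1] has the strict bound, which would exclude the language of the variable-free pattern $a^k$, since basic languages are infinite. For patterns that contain a variable, our proof of the inclusion works with either bound.

### 2.2 Regular Patterns

A *regular pattern* $p$ is a word over $\Sigma$ and a disjoint set of variables, with no variable repeated. Its language $L(p)$ is obtained by substituting arbitrary words of $\Sigma^*$ for the variables. Thus, if $p=u_0x_1u_1\cdots x_nu_n$ with variables $x_j$ and words $u_j\in\Sigma^*$, then
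$$L(p)=u_0\Sigma^*u_1\cdots\Sigma^*u_n .$$
The pattern is *$k$-bounded* if $|u_j|\le k$ for every $j$. Its *number of constants* is $|u_0u_1\cdots u_n|$. We write $\mathcal{RPL}_k^+$ for the class of nonempty finite unions of languages of $k$-bounded regular patterns.

## 3 Inferring $\mathcal{LJ}^+_{k+1}$

We use the same hypothesis language as [3]. For a word $w$ and a finite sample $S$, let
$$C(w)=\begin{cases}\{w\}&\text{if }|w|\le k,\\ B(Pr_k(w),W(w),Suf_k(w))&\text{if }|w|>k,\end{cases}
\qquad C(S)=\bigcup_{w\in S}C(w).$$
Then $w\in C(w)$. Since $\mid$ is transitive, a basic language that contains $w$ contains $C(w)$. Hence
$$S\subseteq L\in\mathcal{LJ}^+_{k+1}\quad\Longrightarrow\quad C(S)\subseteq L. \tag{1}$$

Equality holds once the sample contains all sufficiently short words of $L$. The argument is the usual removal of loops, which also underlies the acyclic paths of [3].

**Proposition 1.** *Let $L$ be a union of basic languages of degree at most $m$ and of singletons $\{u\}$ with $|u|\le k$. Let $T$ be the set of words of $L$ of length at most $k+(m+1)|\Sigma|^k$. Then $C(S)=L$ for every finite $S$ with $T\subseteq S\subseteq L$.*

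*Proof.* By (1), it is enough to show that every $w\in L$ lies in $C(T)$. This is clear if $|w|\le k$. Otherwise $w$ lies in some $B=B(r,G,s)\subseteq L$ of degree at most $m$. Choose a shortest $z=a_1\cdots a_\ell\in B$ with $\ell>k$ and $W(z)\mid W(w)$; the word $w$ is itself a candidate. Then $w\in C(z)$, and we claim that $z\in T$.

Mark at most $m$ positions of $z$ whose windows form $G$. Cut the interval $[k+1,\ell]$ just before each marked position, obtaining at most $m+1$ pieces. If $z\notin T$, some piece has more than $|\Sigma|^k$ positions. It therefore contains $i<j$ with $Suf_k(a_1\cdots a_i)=Suf_k(a_1\cdots a_j)$, and none of $i+1,\dots,j$ is marked.

The word $z'=a_1\cdots a_ia_{j+1}\cdots a_\ell$ has length greater than $k$, prefix $r$ and suffix $s$. Every surviving letter keeps its window, so $G\mid W(z')\mid W(z)$. This contradicts the choice of $z$. $\square$

To build an automaton for $C(w)$, we describe its words as the results of inserting loops into $w$. Descriptions of this kind are discussed for general automata by Zetzsche [9].

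**Proposition 2.** *For a word $w$ of length $\ell$, an NFA $\mathcal A_w$ accepting $C(w)$ can be built in time $O((k^2+|\Sigma|)(\ell+1))$.*

*Proof.* If $\ell\le k$, take a path labelled $w$. Otherwise let $w=a_1\cdots a_\ell$, and for $k\le i\le\ell$ put
$$s_i=Suf_k(a_1\cdots a_i),\qquad R_i=\{y\in\Sigma^*: s_iy\in\Sigma^*s_i\}.$$
For $i>k$ the window $w\langle i\rangle$ equals $s_{i-1}a_i$. Cutting a word $v$ at the positions where these windows occur, we see that $v\in C(w)$ if and only if there is a factorization
$$v=s_k\,y_k\,a_{k+1}\,y_{k+1}\cdots a_\ell\,y_\ell$$
in which, for every $i$, the part up to and including $y_i$ ends with $s_i$. If $i=k$, or if this condition holds for $i-1$, then the part preceding $y_i$ ends with $s_i$. The condition for $i$ then says exactly that $y_i\in R_i$. By induction on $i$,
$$C(w)=s_k\,R_k\,a_{k+1}\,R_{k+1}\cdots a_\ell\,R_\ell. \tag{2}$$

The language $\Sigma^*s_i$ is accepted by a path labelled $s_i$ on states $0,\dots,k$, with a loop at $0$ for each letter. To accept $R_i$, take as initial states those reached from $0$ on input $s_i$. These are the $j$ with $Pr_j(s_i)=Suf_j(s_i)$, so the construction takes time $O(k^2+|\Sigma|)$. Concatenating these automata as in (2) needs at most $k+1$ further transitions for each letter of $w$. $\square$

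---

**Algorithm 1.** Inference of $\mathcal{LJ}^+_{k+1}$

**Input:** the integer $k$ and a finite sample $S\subseteq\Sigma^*$

**Output:** an NFA accepting $C(S)$

**Method:** build $\mathcal A_w$ for each $w\in S$, and return the disjoint union of these automata

---

By Proposition 2, the algorithm runs in time $O((k^2+|\Sigma|)N)$. By Proposition 1, it identifies $\mathcal{LJ}^+_{k+1}$ in the limit, because an enumeration of $L$ eventually shows all of the finite set $T$.

The automaton itself can also be made to stabilize. Process the examples in order of arrival and skip those that are already accepted. The extra tests take polynomial time, and by (1) the accepted language is still $C(S)$. Once that language is $L$, nothing more is added.

## 4 Inferring Unions of $k$-Bounded Regular Pattern Languages

We now prove the theorem of Cano and García, together with a bound on the degree.

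**Theorem 1.** *$\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+$. More precisely, if $p$ is a $k$-bounded regular pattern with $m$ constants, then $L(p)$ is a finite union of basic languages of degree at most $m$ and of singletons $\{u\}$ with $|u|\le k$.*

*Proof.* Let $L(p)=u_0\Sigma^*u_1\cdots\Sigma^*u_n$. We may assume $n\ge1$, since otherwise $L(p)=\{u_0\}$. There are only finitely many basic languages of degree at most $m$. So it is enough to find, for each $w\in L(p)$ with $|w|\ge k$, such a language $B$ with $w\in B\subseteq L(p)$.

Write $w=u_0y_1u_1\cdots y_nu_n$ and mark the $m$ positions occupied by $u_0,\dots,u_n$. Let $G$ list, from left to right, the windows of $w$ at the marked positions greater than $k$. Then $B=B(Pr_k(w),G,Suf_k(w))$ has degree at most $m$ and contains $w$.

Let $v\in B$. There is a strictly increasing map $f$ from the marked positions of $w$ to the positions of $v$ such that $v\langle f(i)\rangle=w\langle i\rangle$. Indeed, for $i\le k$ take $f(i)=i$, as $Pr_k(v)=Pr_k(w)$. For $i>k$ take the positions given by $G\mid W(v)$, all of which exceed $k$.

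Suppose that a nonempty $u_j$ occupies the interval $[b,e]$ of $w$. Since $|u_j|\le k$, it is a suffix of $w\langle e\rangle=v\langle f(e)\rangle$, so it has an occurrence in $v$ ending at $f(e)$. All of $b,\dots,e$ are marked, so
$$f(e)-f(b)\ge e-b,$$
and this occurrence lies inside $[f(b),f(e)]$. As $f$ is strictly increasing, these intervals are disjoint and in the order of the $u_j$. Hence $u_0,\dots,u_n$ occur in $v$ disjointly and in order.

Finally, $Pr_k(v)=Pr_k(w)$ begins with $u_0$, and $Suf_k(v)=Suf_k(w)$ ends with $u_n$. Moving the occurrences of $u_0$ and $u_n$ outwards to the two ends of $v$ creates no overlap. Thus $v\in L(p)$. $\square$

**Corollary 1.** *Given $k$, Algorithm 1 identifies $\mathcal{RPL}_k^+$ in the limit from positive data, and computes each hypothesis in time $O((k^2+|\Sigma|)N)$. If the target is defined by $k$-bounded regular patterns with at most $m$ constants each, the hypothesis is correct as soon as the sample contains all words of the target of length at most $k+(m+1)|\Sigma|^k$.*

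*Proof.* By Theorem 1, Proposition 1 applies to the target with this value of $m$. The running time follows from Proposition 2. $\square$

As in [3], efficiency refers to the time spent on a given sample. We do not claim a polynomial bound on the number of examples needed.

*Remark 1.* In [2] the variables are replaced by nonempty words. That setting is covered too. Since $\Sigma^+=\bigcup_{a\in\Sigma}\Sigma^*a\Sigma^*$ and $k\geq1$, the language $u_0\Sigma^+u_1\cdots\Sigma^+u_n$ belongs to $\mathcal{RPL}_k^+$ whenever every $|u_j|\le k$.

*Example 1.* Let $\Sigma=\{a,b\}$ and $k=1$, and take the two patterns of [3, Example 1]. In each of them the first constant sits at position $1$, and every other constant contributes a window that ends with it. The proof of Theorem 1 gives
$$L(ax_1ax_2b)=\bigcup_{c,d\in\Sigma}B\big(a,(ca,db),b\big),\qquad L(bx_1b)=\bigcup_{c\in\Sigma}B\big(b,(cb),b\big).$$

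*Example 2.* One window for each constant segment would not be enough. Let $k=2$, $p=x_1aax_2aax_3$ and $w=baaaab$. The windows at the ends of the two segments are $baa$ and $aaa$, and $B(ba,(baa,aaa),ab)$ contains the word $baaab$, which is not in $L(p)$. Marking every constant gives $G=(baa,aaa,aaa)$, and the additional window keeps the two segments apart.

## 5 Conclusions

The inclusion $\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+$ rests on the fact that a strictly increasing map on the integers cannot shorten an interval. Applied to the positions of the constants, this fact keeps the constant segments disjoint, while the number of constants bounds the size of the description. Automata and the removal of loops are needed only afterwards, to represent the learner's hypotheses and to prove that they converge.
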